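# A Runge phenomenon in spline expansion for functional sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

*AMS subject classification:* 62H12, 62R10, 41A15

*Keywords:* Inconsistency; Polynomial splines; Runge phenomenon; Sliced average variance estimation; Sliced inverse regression

**Abstract.** Functional sliced inverse regression and sliced average variance estimation can be computed in a $B$-spline basis, with the number of knots acting as the regularization parameter. We ask for which predictors this recovers the dimension reduction directions, and find that it fails when the predictor is too smooth. For a Gaussian process with squared exponential covariance and equally spaced knots, the population spline approximation of every analytic nonpolynomial direction diverges exponentially. The subspace error then tends to its largest possible value as knots are added, uniformly in the sample size, although the indices are estimated consistently. No choice of the number of knots restores consistency, even one made by an oracle. The failure extends to all linearly equivariant estimators, to quasi-uniform knots, and to a class of smooth nonstationary predictors. For stationary predictors with a monotone spectral density, we show that splines are consistent in all models if and only if the density is doubling.

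## 1. Introduction

Most methods for functional data begin by replacing each curve with finitely many coefficients. The basis may consist of principal components, or it may be fixed in advance, in which case $B$-splines are the usual choice for nonperiodic curves. The smoother the curves, the less this step loses, so one would expect smooth data to be the safest setting for a spline basis.

We examine this expectation in the dimension reduction model

$$Y=G(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle,\epsilon),\tag{1}$$

where $X$ is a random element of $L_2[0,1]$, the link $G$ is unknown, and the target is $\mathcal S=\operatorname{span}\{\beta_1,\ldots,\beta_K\}$. Ferré and Yao [9] adapted sliced inverse regression (SIR) [11] to this model using principal components. Lian [12] obtained convergence rates, and Chen et al. [5] proved that the principal component version is minimax optimal. Lian and Li [13] introduced a functional form of sliced average variance estimation (SAVE) [6] and allowed general bases. Their consistency theorems, which explicitly include $B$-splines, restrict the growth of the number of basis functions but require no compatibility between a fixed basis and the predictor.

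The literature on inverse problems shows that some compatibility is needed. Least squares projection can diverge [20,21], and in functional linear regression Ghiglietti et al. [10] produced a divergent bias by rotating pairs of eigenfunctions. These examples are built for the purpose, and in [10] the divergence is avoided by using only even dimensions. Positive results assume a link between the basis and the operator [2,4], or treat kernels of finite smoothness [14,18]. This leaves a concrete question, which to our knowledge has not been considered: for which predictor processes does the ordinary spline basis work, and when it fails, can tuning repair it?

We make three contributions. First, for any fixed basis, we reduce consistency to the boundedness of an oblique projection, and prove a lower bound on the error that holds for every sample size and every equivariant estimator. Second, and mainly, we show that for very smooth predictors the spline projection diverges on explicit directions such as $\sin(3\pi t/2)$, and that no selection of the number of knots is consistent. In particular, Theorems 2 and 3 of [13] do not hold for $B$-splines as stated. Third, we characterize the stationary predictors with monotone spectral density for which splines work, and give rates in that case.

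The mechanism is related to the divergence of interpolation at equally spaced points, which also occurs with Gaussian radial basis functions [16]. We borrow from Platte et al. [17] the idea that very fast approximation from such points forces instability. Their theorem concerns worst-case conditioning for analytic functions. Here we need divergence for a given direction, along all large dimensions, and we also treat nonanalytic predictors.

## 2. SIR and SAVE with a fixed basis

Throughout, $X$ is a centered Gaussian process whose covariance operator $\Gamma$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. The linearity and constant variance conditions of SIR and SAVE therefore hold. The error $\epsilon$ is independent of $X$, and $K=\dim\mathcal S$ is known. We write $\|\cdot\|$ for the $L_2[0,1]$ norm and for operator norms, and put

$$\langle u,v\rangle_\Gamma=\langle\Gamma u,v\rangle,\qquad \|u\|_\Gamma^2=E\langle u,X\rangle^2 .$$

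Thus $\|\cdot\|$ measures the error in a direction and $\|\cdot\|_\Gamma$ the error in its index.

Let $S_D$ be nonrandom spaces of dimension $D$ whose orthogonal projections satisfy $\Pi_Du\to u$ for all $u\in L_2[0,1]$. Set $t_D=\min\{\|s\|_\Gamma^2:s\in S_D,\ \|s\|=1\}$. The central object is

$$Q_Du=\arg\min_{s\in S_D}\|u-s\|_\Gamma .$$

Equivalently, $Q_D=\Gamma_D^{-1}\Gamma$, where $\Gamma_D^{-1}$ is the pseudo-inverse of $\Pi_D\Gamma\Pi_D$. This projection is orthogonal for $\langle\cdot,\cdot\rangle_\Gamma$ but in general oblique in $L_2$. It equals $\Pi_D$ when $S_D$ is spanned by eigenfunctions.

Given a basis $B=(B_1,\ldots,B_D)^T$ of $S_D$ and an i.i.d. sample of size $n\ge D$, form the scores $x_i=(\langle B_j,X_i\rangle)_{j\le D}$ and $\widehat\Sigma=n^{-1}\sum_ix_ix_i^T$. Let $\widehat p_h$, $\bar x_h$ and $\widehat\Sigma_h$ be the sample proportion, mean and covariance in slice $h$. SIR and SAVE use, respectively,

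$$\widehat\Lambda=\sum_h\widehat p_h\bar x_h\bar x_h^T,\qquad \widehat\Lambda=\sum_h\widehat p_h(\widehat\Sigma-\widehat\Sigma_h)\widehat\Sigma^{-1}(\widehat\Sigma-\widehat\Sigma_h).$$

The estimate $\widehat{\mathcal S}_D$ consists of the functions $b^TB$ with $b$ in the span of the $K$ leading eigenvectors of $\widehat\Sigma^{-1}\widehat\Lambda$. These are the estimators of [13], written in terms of scores. As in that paper, the loss is $\|\widehat P_D-P\|$, where $\widehat P_D$ and $P$ are the $L_2$ projections onto $\widehat{\mathcal S}_D$ and $\mathcal S$. It is the sine of the largest principal angle, so its maximum value is 1.

For the upper bounds we use fixed slices $I_1,\ldots,I_H$ with $p_h=\Pr(Y\in I_h)>0$. Choose the $\beta_k$ to be $\Gamma$-orthonormal, let $Z=(\langle\beta_k,X\rangle)_{k\le K}$, and put $\mu_h=E(Z\mid Y\in I_h)$ and $V_h=I-\operatorname{Var}(Z\mid Y\in I_h)$. We say that *coverage* holds if $\sum_hp_h\mu_h\mu_h^T$ (for SIR) or $\sum_hp_hV_h^2$ (for SAVE) is nonsingular.

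**Theorem 1.** *Assume coverage, $D\to\infty$ and $D/n\to0$. For SIR and for SAVE, there are $\widehat\beta_k\in\widehat{\mathcal S}_D$ with $\|\widehat\beta_k-Q_D\beta_k\|_\Gamma=O_p(\sqrt{D/n})$. Consequently $\|\widehat\beta_k-\beta_k\|_\Gamma=o_p(1)$, and*

$$\|\widehat P_D-P\|=O_p\Big(\max_k\|Q_D\beta_k-\beta_k\|+\sqrt{D/(nt_D)}\Big).\tag{2}$$

Every basis therefore recovers the indices. For the directions, one might hope that a large bias in (2) could be offset by sampling error or avoided by another method. The next theorem rules this out for a wide class of methods.

Consider a rule that maps the data $(x_i,Y_i)_{i\le n}$ to a $K$-dimensional space $T$ of coefficient vectors. Call it *equivariant* if replacing every $x_i$ by $Ax_i$, with $A$ invertible, replaces $T$ by $(A^T)^{-1}T$. For a randomized rule we require this in distribution. SIR and SAVE are equivariant for any slicing based on the responses, with ties between eigenvalues broken uniformly at random in the inner product given by $\widehat\Sigma$. So is unpenalized least squares when $K=1$.

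**Theorem 2.** *Let $L_D=\max\{\|Q_D\beta\|:\beta\in\mathcal S,\ \|\beta\|_\Gamma=1\}$. For each $\eta\in(0,1)$ there are constants $C$ and $D_1$ such that, for all $n\ge D\ge D_1$ and every equivariant estimator,*

$$\Pr\big(\|\widehat P_D-P\|\le1-\eta\big)\le C\Big(L_D^{-1}+\sqrt{D\lambda_{D-K}}\Big).\tag{3}$$

The right side does not involve $n$, and its second term tends to zero because $\Gamma$ has finite trace.

Say that the basis is *consistent for $X$* if $\|\widehat P_D-P\|=o_p(1)$ in every model (1) with coverage, for every sequence $D=D_n\to\infty$ with $D/(nt_D)\to0$.

**Corollary 1.** *For either SIR or SAVE, the basis is consistent for $X$ if and only if $\sup_D\|Q_D\|<\infty$. If the supremum is infinite, there are a linear model and a sequence $D_n$ as above for which $\|\widehat P_D-P\|\to1$ in probability.*

The corresponding criterion for deterministic projection methods is classical [8, Section 3.3]. The difficulty is to decide when it holds, and no basis satisfies it for all stationary predictors. Recall that $X$ has spectral density $f$ if $EX(s)X(t)=\int e^{i\omega(s-t)}f(\omega)\,d\omega$. In that case

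$$\|u\|_\Gamma^2=\int_{\mathbb R}|\tilde u(\omega)|^2f(\omega)\,d\omega,\qquad \tilde u(\omega)=\int_0^1u(t)e^{-i\omega t}\,dt .$$

Since $\tilde u$ is entire, $\Gamma$ is injective whenever $f\ne0$.

**Proposition 1.** *Fix any sequence $S_D$. The spectral densities for which $\sup_D\|Q_D\|<\infty$ form a set of first category among the even nonnegative functions in $L_1(\mathbb R)$.*

## 3. Spline expansion for smooth predictors

From now on $S_D$ is the space of splines of a fixed order $r\ge1$, that is, of degree $r-1$, with simple knots $0=\tau_0<\cdots<\tau_N=1$. Thus $D=N+r-1$. One set of knots is given for each $N$, and for a constant $\kappa\ge1$,

$$\frac1{\kappa N}\le\tau_j-\tau_{j-1}\le\frac\kappa N .$$

Equally spaced knots have $\kappa=1$. We use the following assumptions, in which $\alpha,b,c,C$ are positive constants.

**(A1)** $X$ is infinitely differentiable in mean square, and $E\|X^{(m)}\|^2\le C^mm^{2m/\alpha}$ for all $m\ge1$.

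**(A2)** $\|u\|_\Gamma^2\ge c\int|\tilde u(\omega)|^2\exp(-b|\omega|^\alpha)\,d\omega$ for all $u\in L_2[0,1]$.

**(A3)** For some $q\ge r$, the function $\beta$ belongs to $C^q[0,1]$, and $\beta^{(q)}(0)\ne0$ or $\beta^{(q)}(1)\ne0$.

Assumption (A1) says that $X$ is very smooth, and (A2) that it is nondegenerate. Both hold if $X$ has a spectral density lying between positive multiples of $\exp(-b_1|\omega|^\alpha)$ and $\exp(-b_2|\omega|^\alpha)$. Examples are the covariances $\exp\{-(s-t)^2/\sigma^2\}$, with $\alpha=2$, and $\{1+(s-t)^2/\sigma^2\}^{-1}$, with $\alpha=1$. Stationarity is not required: one may add any independent Gaussian process satisfying (A1), such as a random polynomial baseline. Assumption (A3) holds for every function that is analytic on $[0,1]$ and is not a polynomial of degree less than $r$.

**Theorem 3.** *Assume (A1) and (A2), and put $\gamma=\min(\alpha,1)$. For every $\beta$ satisfying (A3) there is $c>0$ such that*

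$$\|Q_D\beta\|\ge\exp(cD^\gamma)\quad\text{for all large }D.\tag{4}$$

*If $\alpha\le1$, then also $\|Q_D\|\le\exp(CD^\alpha)$, so that $\log\|Q_D\beta\|$ has exact order $D^\alpha$.*

**Remark 1.** For analytic directions this is a complete dichotomy. Either $\beta$ is a polynomial of degree less than $r$, and then $Q_D\beta=\beta$ for every $D$, or (4) holds.

**Remark 2.** In [13], the pseudo-inverse $\Gamma_D^{-1}$ is identified with $\Pi_D\Gamma^{-1}\Pi_D$, and the proof of Theorem 2 uses $(\Gamma^{-1}-\Gamma_D^{-1})\Gamma\beta\to0$. The latter is the assertion $Q_D\beta\to\beta$. Both steps are correct for the eigenbasis, but (4) shows that they can fail for splines.

**Remark 3.** The analogue here of the stability condition of [2] is $t_D^{-1/2}\|\beta-\Pi_D\beta\|_\Gamma\le C\|\beta-\Pi_D\beta\|$. Its left side is at least $\|Q_D\beta-\Pi_D\beta\|$. Under (A1)–(A3), the condition therefore fails by a factor of at least $\exp(cD^\gamma)$.

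## 4. Spline expansion for stationary predictors

For stationary predictors we can locate the boundary between success and failure. Suppose that $f\neq0$ is nonincreasing on $(0,\infty)$. We call $f$ *doubling* if it is positive there and

$$\limsup_{\omega\to\infty}\frac{f(\omega)}{f(2\omega)}<\infty .$$

**Theorem 4.** *Let $X$ have a spectral density $f$ that is nonincreasing on $(0,\infty)$. For either SIR or SAVE, the spline basis is consistent for $X$ if and only if $f$ is doubling. In that case, under the assumptions of Theorem 1,*

$$\|\widehat P_D-P\|=O_p\Big(\max_k\|\beta_k-\Pi_D\beta_k\|+\sqrt{D/\{nf(D)\}}\Big).\tag{5}$$

**Remark 4.** The criterion does not depend on the spline order. A doubling density decays at most polynomially, so every infinitely differentiable process in this class is excluded, whatever $r$ is used. When $f$ is doubling, even piecewise constants are consistent. The sufficiency proof follows the usual pairing of approximation and inverse inequalities [14,18]. Necessity uses the construction behind Theorem 3. By Proposition 1, some restriction on the shape of $f$ is needed for a positive result.

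## 5. Choice of the number of knots

The dimension $D$ is normally chosen by cross-validation or graphically, to balance a decreasing bias against an increasing variance. In the setting of Theorem 3 the bias of the direction eventually grows with $D$. Since (3) is then summable in $D$, we can treat all selection rules at once.

**Theorem 5.** *Assume (A1) and (A2), and suppose that some $\beta\in\mathcal S$ satisfies (A3). For each $D$ and $n$, let $\widehat{\mathcal S}_D$ be any equivariant estimator.*

*(a) For each $\eta\in(0,1)$ there are $c,C>0$ such that, for all $D_0$ and $n$,*

$$\Pr\Big(\min_{D_0\le D\le n}\|\widehat P_D-P\|\le1-\eta\Big)\le C\exp(-cD_0^\gamma).$$

*In particular, $\|\widehat P_{\widehat D}-P\|\to1$ in probability for every random $\widehat D\le n$ that tends to infinity in probability.*

*(b) For each $\varepsilon>0$ there is $\rho>0$ such that, for all $n$,*

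$$\Pr\Big(\min_{D\le n}\|\widehat P_D-P\|\ge\rho\Big)\ge1-\varepsilon .$$

*Hence no choice of $D$ is consistent, even if it depends on the data and on $\mathcal S$.*

**Remark 5.** A function satisfying (A3) lies in no $S_D$. A rule that estimates its index consistently must therefore have $\widehat D\to\infty$, and by (a) its subspace error then tends to 1. Good predictive performance is thus no evidence that the plotted directions are correct.

## 6. Examples

**Example 1 (squared exponential covariance).** Let $EX(s)X(t)=\exp\{-(s-t)^2\}$ and $\beta(t)=\sin(3\pi t/2)$. Let $Y$ be the indicator of $\{\langle\beta,X\rangle+\epsilon>0\}$, with $\epsilon$ standard normal, and use its two values as slices.

The kernel is strictly totally positive, so its eigenvalues are positive and distinct [15]. Coverage holds for both methods, as shown in the proof of Corollary 1. The slice means and covariance operators converge at rate $n^{-1/2}$. All assumptions of Theorems 2 and 3 in [13] therefore hold when $D\to\infty$ slowly enough. Nevertheless, by Theorem 5, the angle between the spline estimate and $\beta$ tends to $90^\circ$.

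Theorem 5 also applies to each of the three simulation models of [13], with their quadratic splines, once this predictor replaces Brownian motion.

**Example 2 (Matérn covariance).** Let $f(\omega)=(1+\omega^2)^{-\nu/2}$ with $\nu>1$, which is doubling. If the directions lie in the Sobolev space $H^s[0,1]$ with $0<s\le r$, the spline approximation error is $O(D^{-s})$. Taking $D\asymp n^{1/(2s+\nu+1)}$ in (5) gives

$$\|\widehat P_D-P\|=O_p\big(n^{-s/(2s+\nu+1)}\big)$$

for both methods. This is the minimax exponent found in [5] for eigenvalues of order $j^{-\nu}$ and coefficients of order $j^{-s-1/2}$, although the parameter classes differ.

**Example 3 (Brownian motion).** Here $\|u\|_\Gamma$ is the $L_2$ norm of $t\mapsto\int_t^1u$. The inverse inequality for piecewise polynomials gives $\|s\|\le CN\|s\|_\Gamma$ on $S_D$. The standard bound $\|v-\Pi_Dv\|\le CN^{-1}\|v'\|$ gives, by duality, $\|u-\Pi_Du\|_\Gamma\le CN^{-1}\|u\|$. Hence

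$$\|Q_Du\|\le\|\Pi_Du\|+CN\|u-\Pi_Du\|_\Gamma\le C\|u\|,$$

and splines are consistent. All simulations in [13] use this predictor, so they could not have shown the failure.

## 7. Conclusion and discussion

Unpenalized spline expansion recovers the indices for every nondegenerate Gaussian predictor, under coverage, but recovery of the directions depends on the predictor. It succeeds for Matérn processes and Brownian motion. For the squared exponential covariance it fails for every analytic nonpolynomial direction, and changing the spline order, the number of knots or the equivariant method does not help.

The negative results do not apply to methods that also use the $L_2$ geometry of the basis, such as principal component truncation or penalized splines [3]. For very smooth curves, they show that such a departure from equivariance is necessary with quasi-uniform knots.

Two questions remain. Our constants are not optimized and we have run no simulations, so we do not know how many knots it takes for the effect to become visible in a given data set. It is also open whether knots that cluster at the endpoints can restore consistency for a given smooth predictor, as results on polynomial approximation [1] suggest.

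## Appendix. Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $N$ or $m$.

We begin with a reduction used in the first two proofs. Since $\|\beta-Q_D\beta\|_\Gamma\le\|\beta-\Pi_D\beta\|_\Gamma\to0$, the space $Q_D\mathcal S$ has dimension $K$ for large $D$. By equivariance we may take $B_1,\ldots,B_D$ to be $\Gamma$-orthonormal, with the first $K$ functions spanning $Q_D\mathcal S$. The score vector is then $x\sim N(0,I_D)$.

Let $R$ be the $D\times K$ matrix with entries $\langle B_j,\beta_k\rangle_\Gamma$. Its columns are the coefficient vectors of the $Q_D\beta_k$, its last $D-K$ rows vanish, and $R^TR\to I_K$. By joint normality,

$$x=RZ+\zeta,\qquad \zeta\text{ independent of }(Z,\epsilon).\tag{6}$$

Moreover, the last $D-K$ coordinates of $x$ are independent of the vector formed by the first $K$ coordinates, $Z$ and $\epsilon$.

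**Proof of Theorem 1.** By (6), $E(x\mid Y\in I_h)=R\mu_h$ and $I-\operatorname{Var}(x\mid Y\in I_h)=RV_hR^T$. The population versions of $\widehat\Lambda$ are therefore

$$\Lambda=R\Big(\sum_hp_h\mu_h\mu_h^T\Big)R^T,\qquad \Lambda=R\Big(\sum_hp_hV_hR^TRV_h\Big)R^T .$$

Under coverage and for large $D$, each has the same range as $R$, and its $K$ positive eigenvalues are bounded away from zero and infinity.

The law of $x$ within slice $h$ has density at most $1/p_h$ with respect to $N(0,I_D)$. Its one-dimensional marginals are thus uniformly sub-Gaussian. For such vectors and $D/n\to0$, the sample second moment matrix has error $O_p(\sqrt{D/n})$ in operator norm [22, Remark 5.40]. The sample mean has the same error, by a variance calculation. Hence

$$\|\widehat\Sigma-I\|+\|\widehat\Sigma^{-1/2}\widehat\Lambda\widehat\Sigma^{-1/2}-\Lambda\|=O_p(\sqrt{D/n}).$$

Let $\widehat E$ be the projection onto the $K$ leading eigenvectors of $\widehat\Sigma^{-1/2}\widehat\Lambda\widehat\Sigma^{-1/2}$. By the Davis–Kahan theorem, it is within $O_p(\sqrt{D/n})$ of the projection onto the range of $R$. The columns of $\widehat\Sigma^{-1/2}\widehat ER$ are then coefficient vectors of functions $\widehat\beta_k$ with the required property.

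Finally, (2) follows from $\|s\|\le t_D^{-1/2}\|s\|_\Gamma$ on $S_D$ and from $\|\widehat P_D-P\|=\|(I-\widehat P_D)P\|\le C\max_k\|\widehat\beta_k-\beta_k\|$. □

**Proof of Theorem 2.** There is a constant $M$ such that $\|Pv\|\ge\eta\|v\|$ implies $\|v\|\le M\|v\|_\Gamma$. Otherwise there would be unit vectors $v_j$ with $\|Pv_j\|\ge\eta$ and $\Gamma^{1/2}v_j\to0$. As $\Gamma^{1/2}$ has dense range, $v_j\to0$ weakly, so $Pv_j\to0$, a contradiction. The event in (3) therefore implies

$$\|v\|\le M\quad\text{for all }v\in\widehat{\mathcal S}_D\text{ with }\|v\|_\Gamma=1.\tag{7}$$

Write $S_D=V'\oplus V''$, where $V'=Q_D\mathcal S$ and $V''$ is its $\Gamma$-orthogonal complement, of dimension $d=D-K\ge3$. Decompose vectors as $v=v'+v''$ accordingly. Let $U$ be the identity on $V'$ and an independent, Haar distributed $\Gamma$-orthogonal map on $V''$. By the reduction above, applying $U$ to all the scores does not change the law of the data. Equivariance then shows that $U\widehat{\mathcal S}_D$ and $\widehat{\mathcal S}_D$ have the same law. It suffices to bound the probability that $UT$ satisfies (7), uniformly over fixed $K$-dimensional spaces $T\subset S_D$.

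Let $\Theta$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^d$. Its density is even, nonincreasing on $(0,\infty)$ and bounded by $\sqrt d$. In particular, for any $\sigma>0$, the density of $\sigma\Theta$ at $y$ is at most $1/(2|y|)$.

*Case 1: some $v\in T$ has $\|v\|_\Gamma=1$ and $\|v''\|_\Gamma\ge1/2$.* By the min–max principle there is $z\in V''$ with $\|z\|=1$ and $\|z\|_\Gamma^2\le\lambda_d$. The functional $\langle z,\cdot\rangle$ has norm at least $\lambda_d^{-1/2}$ on $(V'',\|\cdot\|_\Gamma)$. Thus $\langle z,Uv\rangle$ is distributed as a constant plus $\sigma\Theta$ with $\sigma\ge\lambda_d^{-1/2}/2$, and

$$\Pr(\|Uv\|\le M)\le\Pr(|\langle z,Uv\rangle|\le M)\le4M\sqrt{d\lambda_d}.$$

*Case 2: there is no such $v$.* Then $v\mapsto v'$ maps $T$ bijectively onto $V'$. Since $Q_D$ contracts the $\Gamma$-norm, there is $u\in V'$ with $\|u\|_\Gamma=1$ and $\|u\|\ge L_D$. Choose $v\in T$ with $\|v\|_\Gamma=1$ and $v'=wu$ for a scalar $w>0$. Necessarily $w\ge1/2$.

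With $z=u/\|u\|$, the variable $\langle z,Uv\rangle$ is distributed as $w\|u\|+\sigma\Theta$ for some $\sigma\ge0$. If $L_D\ge4M$, the event $|\langle z,Uv\rangle|\le M$ confines $\sigma\Theta$ to an interval of length $2M$ at distance at least $L_D/4$ from zero. Its probability is at most $4M/L_D$. This bound is trivial if $L_D<4M$. □

**Proof of Corollary 1.** We have $\|Q_D\beta-\beta\|\le(1+\|Q_D\|)\|\beta-\Pi_D\beta\|$, so sufficiency follows from (2).

If $\sup_D\|Q_D\|=\infty$, the uniform boundedness principle gives a $\beta$ with $\|Q_D\beta\|\to\infty$ along a subsequence. Take $Y=\langle\beta,X\rangle+\epsilon$ with standard normal $\epsilon$, and slice at zero. Then $\mu_h\ne0$. By symmetry $E(Z^2\mid Y\in I_h)=1$, so $V_h=\mu_h^2\ne0$, and coverage holds for both methods. Let $D_n$ tend to infinity within the subsequence, slowly enough that $D_n/(nt_{D_n})\to0$, and apply Theorem 2. □

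**Proof of Proposition 1.** For $s\in S_D$ we have $\langle\Gamma s,u\rangle=\langle\Pi_D\Gamma s,Q_Du\rangle$. Hence $\sup_D\|Q_D\|\le M$ implies

$$\|\Gamma s\|\le M\|\Pi_D\Gamma s\|\quad\text{for all }D\text{ and }s\in S_D.\tag{8}$$

For each integer $M\ge1$, the densities satisfying (8) form a closed set. We show that it has empty interior.

Suppose that $\Gamma_0$ corresponds to an interior point. Add to its density a small mass $\varepsilon>0$ concentrating at $\pm\Omega$, and pass to the limit. Then (8) holds for $\Gamma_0+\varepsilon E_\Omega$ for every $\Omega$, where $E_\Omega$ has kernel $\cos\Omega(s-t)$. Let $J_\Omega$ be the orthogonal projection onto $\operatorname{span}\{\cos\Omega t,\sin\Omega t\}$. Then $\|E_\Omega-J_\Omega/2\|\to0$ as $\Omega\to\infty$.

The quantity $\|\Pi_DJ_\Omega\|$ is continuous in $\Omega>0$. It tends to 0 as $\Omega\to\infty$ with $D$ fixed, and to 1 as $D\to\infty$ with $\Omega$ fixed. So there are $\Omega_D\to\infty$ at which it equals $\eta=1/(2M)$. Take unit singular vectors $s_D\in S_D$ and $v_D$ with $J_{\Omega_D}s_D=\eta v_D$ and $\Pi_Dv_D=\eta s_D$.

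By the Riemann–Lebesgue lemma, $v_D\to0$ weakly. Hence $s_D\to0$ weakly, and $\Gamma_0s_D\to0$ by compactness. It follows that $(\Gamma_0+\varepsilon E_{\Omega_D})s_D=\varepsilon\eta v_D/2+o(1)$. Substitution in (8) gives $1\le M\eta$, which is false. □

The spline results rest on three lemmas. The first is a sampling inequality for local averages; see [19] for related inequalities with point values.

**Lemma 1.** *There is $C=C(r,\kappa)$ such that, for $1\le m\le N/(r+1)$ and real $v\in H^m[0,1]$,*

$$\|v\|\le C^m\big(\|\Pi_Dv\|+N^{-m}\|v^{(m)}\|\big).$$

**Proof.** For $1\le i\le N/(r+1)$, let $\varphi_i\in S_D$ be the $B$-spline with integral one supported on $[\tau_{(i-1)(r+1)},\tau_{i(r+1)-1}]$. These functions are nonnegative, have disjoint supports and satisfy $\|\varphi_i\|^2\le\sup\varphi_i\le\kappa N$. By the mean value theorem, $\langle v,\varphi_i\rangle=v(y_i)$ for some $y_i$ in the support. The $y_i$ are at least $1/(\kappa N)$ apart, and Bessel's inequality gives

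$$\sum_iv(y_i)^2\le\kappa N\|\Pi_Dv\|^2.\tag{9}$$

Divide $[0,1]$ into consecutive blocks of $m(r+1)$ knot intervals, joining any remainder to the last block. Each block $J$ has length at most $Cm/N$ and contains at least $m$ of the $y_i$. Let $p$ be the polynomial of degree less than $m$ that interpolates $v$ at the first $m$ of them. On $J$, the $i$th Lagrange polynomial is bounded by $(Cm)^{m-1}/\{(i-1)!(m-i)!\}\le C^m$. Hence

$$\|p\|_{L_2(J)}^2\le C^{2m}N^{-1}\sum_{y_i\in J}v(y_i)^2 .$$

The remainder $w=v-p$ has $m$ zeros in $J$. By Rolle's theorem $w^{(m-1)}$ vanishes somewhere in $J$, so $\sup_J|w^{(m-1)}|\le|J|^{1/2}\|v^{(m)}\|_{L_2(J)}$. The interpolation remainder formula at $m-1$ of the zeros then gives

$$\|w\|_{L_2(J)}\le\frac{|J|^m}{(m-1)!}\|v^{(m)}\|_{L_2(J)}\le C^mN^{-m}\|v^{(m)}\|_{L_2(J)} .$$

Sum the squares over the blocks and use (9). □

**Lemma 2.** *There is $C_1=C_1(r,\kappa)$ such that $\int_{|\omega|\le C_1N}|\tilde s(\omega)|^2d\omega\ge\pi\|s\|^2$ for all $s\in S_D$.*

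**Proof.** Extend $s$ by zero, and let $s_j$ be $s$ times the indicator of the $j$th knot interval. The supremum and the total variation of $s_j$ are at most $CN^{1/2}\|s_j\|$. So $\|s_j(\cdot+h)-s_j\|_{L_2(\mathbb R)}^2\le CNh\|s_j\|^2$ for $h>0$. At almost every point at most two of these differences are nonzero. By Plancherel's identity,

$$\int(1-\cos\omega h)|\tilde s(\omega)|^2d\omega\le CNh\|s\|^2 .$$

Averaging over $0\le h\le2/\Omega$ gives $\int_{|\omega|>\Omega}|\tilde s|^2\le CN\Omega^{-1}\|s\|^2$. The integral over $\mathbb R$ is $2\pi\|s\|^2$, so it suffices to take $\Omega=C_1N$ with $C_1$ large. □

The third lemma constructs a function of low frequency that is almost orthogonal to all the splines, but not to $\beta$. Polynomials that are small on a grid and large between its first points are classical [7]. Here we also need control of the sign and the bandwidth. For a function on $\mathbb R$, the symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\Pi_D$ refer to its restriction to $[0,1]$.

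**Lemma 3.** *Let $\delta,\theta_0\in(0,1]$. There are $c_0>0$ and $m_0$, depending only on $\delta,\theta_0,r,\kappa$, with the following property. If $m\ge m_0$ is an integer, $a>0$ and $\delta N\le\max(a,m)\le N$, then there is a real $g\in L_2(\mathbb R)$, with Fourier transform supported in $[-a,a]$, such that:*

*(a) $\|g\|\ge1$ and $\|\Pi_Dg\|\le e^{-c_0m}$;*

*(b) $\|g\|_{L_2(\mathbb R)}\le\{100\max(1,m/a)\}^m$;*

*(c) if $\beta\in C^r[0,1]$ and $\beta^{(r)}(t)\ge t^j$ on $[0,\theta_0]$ for an integer $j\ge0$, then*

$$N^{r-1/2}\langle g,\beta\rangle\ge(2N)^{-2j-2}-e^{-c_0m}\sup|\beta^{(r)}| .$$

**Proof.** Put $\ell_1=8m/a$, $\ell=\min(1,\ell_1)$ and $A=8/\delta$. The hypothesis gives $m\le N\ell\le Am$. Fix $\theta\le\min(\theta_0,1/2)$ so small that, with $c_0=\sqrt\theta/16$,

$$2\kappa A\theta\log(e/\theta)\le c_0.\tag{10}$$

This also ensures $\kappa A\theta\le1/8$ and $4\theta^2\le c_0$. In what follows, $m$ is large in terms of these constants.

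*Step 1: a polynomial.* Let $k$ be the number of knots in $(0,\theta\ell]$. Since $\tau_i\ge i/(\kappa N)$, we have $k\le\kappa A\theta m\le m/8$. With $T_\nu$ the Chebyshev polynomial of degree $\nu=\lfloor m/4\rfloor$, define

$$\psi_0(t)=t^r(1-t)^r\left[\prod_{i=1}^k\Big(1-\frac t{\tau_i}\Big)\;T_\nu\Big(\frac{(1+\theta)\ell-2t}{(1-\theta)\ell}\Big)\right]^2 .$$

This polynomial has degree at most $m$ and is nonnegative on $[0,1]$.

On $[\theta\ell,\ell]$, the Chebyshev factor has modulus at most 1, and the product has modulus at most

$$\frac{(\kappa Am)^k}{k!}=\theta^{-k}\frac{(\kappa A\theta m)^k}{k!}\le(e/\theta)^{\kappa A\theta m}.$$

By (10), $\psi_0\le(Am/N)^re^{c_0m}$ on that interval.

At $t_0=1/(2\kappa N)\le\theta\ell/2$, the product is at least $\prod_{i\le k}(1-1/(2i))\ge1/(k+1)\ge1/m$. The argument of $T_\nu$ is at least $1+\theta\ge\cosh\sqrt\theta$, so that factor is at least $e^{\nu\sqrt\theta}/2$. Hence $\psi_0(t_0)\ge cN^{-r}m^{-2}e^{8c_0m}$.

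Let $\psi=\psi_0/\max_{[0,\ell]}\psi_0$. Comparing the two bounds gives

$$\psi\le e^{-4c_0m}\ \text{ on }[\theta\ell,\ell],\qquad \psi(t_*)=1\ \text{ for some }t_*\in(0,\theta\ell).\tag{11}$$

The extremal growth property of Chebyshev polynomials gives

$$|\psi(t)|\le\{6\max(1,|t|/\ell)\}^m,\qquad t\in\mathbb R.\tag{12}$$

*Step 2: limiting the bandwidth.* Define

$$W(t)=\Big(\frac{\sin(at/(4m))}{at/(4m)}\Big)^{4m},\qquad F=e^{2c_0m}\psi W,\qquad g=(-1)^rN^{1/2-r}F^{(r)} .$$

We have $0\le W(t)\le\min\{1,(\ell_1/(2|t|))^{4m}\}$. By (12),

$$|\psi(t)W(t)|\le(6\ell_1/\ell)^m\min(1,\ell_1/|t|).$$

So $F$ is square integrable and entire of exponential type at most $a$. By the Paley–Wiener theorem, its Fourier transform is supported in $[-a,a]$. Thus $\|F^{(r)}\|_{L_2(\mathbb R)}\le a^r\|F\|_{L_2(\mathbb R)}$. Using $a\le N$ and $\ell_1/\ell\le8\max(1,m/a)$, we get

$$\|g\|_{L_2(\mathbb R)}\le6\sqrt m\,e^{2c_0m}\{48\max(1,m/a)\}^m .$$

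Since $c_0\le1/16$, this proves (b).

*Step 3: values of $F$ on $[0,1]$.* For $|y|\le1$ we have $\sin y/y\ge e^{-y^2/4}$. Hence $W\ge e^{-4\theta^2m}\ge e^{-c_0m}$ on $[0,\theta\ell]$. If $\ell<t\le1$, then $\ell=\ell_1$, and (12) gives $\psi(t)W(t)\le(3/8)^m(\ell/t)^{3m}$. Combining these facts with (11),

$$F\ge e^{c_0m}\psi\ge0\ \text{ on }[0,\theta\ell],\qquad |F(t)|\le e^{-2c_0m}\min(1,\ell/t)\ \text{ on }[\theta\ell,1].\tag{13}$$

Also, $F$ vanishes at the knots in $[0,\theta\ell]$, and it has zeros of order at least $r$ at 0 and 1.

*Step 4: proof of (a).* For $s\in S_D$, let $\sigma_i$ be the jump of $s^{(r-1)}$ at $\tau_i$. Integration by parts gives

$$\langle g,s\rangle=N^{1/2-r}\sum_{i=1}^{N-1}F(\tau_i)\sigma_i .$$

Equivalence of norms for polynomials on each knot interval gives $\sum_i\sigma_i^2\le CN^{2r-1}\|s\|^2$. By (13),

$$\sum_iF(\tau_i)^2\le e^{-4c_0m}\sum_{i\ge1}\min(1,\kappa N\ell/i)^2\le Cme^{-4c_0m}.$$

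Therefore $\|\Pi_Dg\|\le C\sqrt m\,e^{-2c_0m}\le e^{-c_0m}$. Taylor's formula at 0 gives

$$e^{c_0m}\le F(t_*)\le(N\ell)^{r-1/2}\|g\|\le(Am)^{r-1/2}\|g\|,$$

so $\|g\|\ge1$.

*Step 5: proof of (c).* Integration by parts gives $N^{r-1/2}\langle g,\beta\rangle=\int_0^1F\beta^{(r)}$. By Markov's inequality for polynomials, $|\psi'|\le2m^2/\ell$ on $[0,\ell]$. Put $h=\ell/(4m^2)\ge(2N)^{-2}$. Since $\psi(0)=0$ and $\psi(t_*)=1$, we have $t_*\ge2h$, and $\psi\ge1/2$ on $[t_*-h,t_*]$.

On that interval $F\ge1$ and $\beta^{(r)}\ge h^j$. The integrand is nonnegative on the rest of $[0,\theta\ell]$, so $[0,\theta\ell]$ contributes at least $h^{j+1}$. By (13), the remaining integral has modulus at most $e^{-c_0m}\sup|\beta^{(r)}|$. □

We use Lemma 3 through the following inequality. For $u\in L_2[0,1]$ and $w=u-Q_Du$, we have $\langle g,u\rangle=\langle\Pi_Dg,Q_Du\rangle+\langle g,w\rangle$. Plancherel's identity therefore gives

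$$|\langle g,u\rangle|\le e^{-c_0m}\|Q_Du\|+\{100\max(1,m/a)\}^m\Big(\int_{-a}^a|\tilde w|^2\Big)^{1/2}.\tag{14}$$

**Proof of Theorem 3.** Let $\Delta_D=\sup_{\|u\|\le1}\|u-Q_Du\|_\Gamma$. We first show that, for some $c_1>0$ and all large $N$,

$$\Delta_D\le\exp(-c_1N^\alpha)\ \text{ if }\alpha\le1,\qquad \Delta_D\le\exp(-c_1N\log N)\ \text{ if }\alpha>1.\tag{15}$$

Put $w=u-Q_Du$ and $v=\Gamma w$. Then $\Pi_Dv=0$ and $\|w\|_\Gamma^2=\langle v,u\rangle\le\|v\|\|u\|$. Since $v^{(M)}(t)=E[X^{(M)}(t)\langle X,w\rangle]$, we have $\|v^{(M)}\|\le(E\|X^{(M)}\|^2)^{1/2}\|w\|_\Gamma$. Lemma 1 and (A1) now give

$$\Delta_D\le(CM^{1/\alpha}/N)^M,\qquad1\le M\le N/(r+1).$$

For $\alpha\le1$ take $M=\lfloor cN^\alpha\rfloor$ with $c$ small. For $\alpha>1$ take $M=\lfloor N/(r+1)\rfloor$. This proves (15).

The assumptions are invariant under $t\mapsto1-t$, so we may suppose that (A3) holds at 0. Take the smallest $q\ge r$ with $\beta^{(q)}(0)\ne0$. After multiplying $\beta$ by a nonzero constant, Taylor's formula gives $\beta^{(r)}(t)\ge t^{q-r}$ on some interval $[0,\theta_0]$.

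Apply (14) with $u=\beta$. By (A2), its last term is at most

$$C\{100\max(1,m/a)\}^m\exp(ba^\alpha/2)\,\Delta_D.\tag{16}$$

If $\alpha\le1$, choose $a=\delta N$ and $m=\lfloor\delta N^\alpha\rfloor$. If $\alpha>1$, choose $a=1$ and $m=\lceil\delta N\rceil$. In either case Lemma 3 applies for large $N$. By (15), for a small enough fixed $\delta$, the quantity (16) is at most $\exp(-cN^\gamma)$.

On the other hand, $m\asymp N^\gamma$, so Lemma 3(c) gives $\langle g,\beta\rangle\ge N^{-C}$ for large $N$. Thus

$$\|Q_D\beta\|\ge e^{c_0m}\big\{N^{-C}-\exp(-cN^\gamma)\big\},$$

which proves (4).

For the upper bound, Lemma 2 and (A2) give $t_D\ge c\exp(-CN^\alpha)$, and $\|Q_Du\|\le t_D^{-1/2}\|u\|_\Gamma\le(\lambda_1/t_D)^{1/2}\|u\|$. □

**Proof of Theorem 4.** We may take $f$ left-continuous on $(0,\infty)$. It is then upper semicontinuous, and $\omega f(\omega)\le\int f$. For $m\ge1$, the maximum

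$$\Phi=\max_{0<\omega\le N}f(\omega)(\omega/N)^{2m}$$

is therefore attained and positive.

*An approximation bound.* We claim that there is $C_0=C_0(r,\kappa)\ge1$ such that, for $m\le N/(r+1)$, every $u$ admits an $s\in S_D$ with

$$\|u-s\|_\Gamma^2+\Phi\|u-s\|^2\le C_0^{2m}\Phi\|u\|^2.\tag{17}$$

Let $s$ minimize the left side, and call the minimum $\mathcal E^2$. Put $w=u-s$ and $v=\Gamma w+\Phi w$. Then $\Pi_Dv=0$ and $\mathcal E^2=\langle v,u\rangle$. Write $v=v_1+v_2$, where

$$v_1(t)=\int_{-N}^Ne^{i\omega t}\tilde w(\omega)f(\omega)\,d\omega .$$

We have $\omega^{2m}f(\omega)\le N^{2m}\Phi$ for $0<|\omega|\le N$, and $f(\omega)\le\Phi$ for $|\omega|>N$. By Plancherel's identity,

$$N^{-m}\|v_1^{(m)}\|+\|v_2\|\le C\Phi^{1/2}\mathcal E .$$

Since $\Pi_Dv_1=-\Pi_Dv_2$, Lemma 1 applied to $v_1$ yields $\|v\|\le C_0^m\Phi^{1/2}\mathcal E$. Together with $\mathcal E^2\le\|v\|\|u\|$, this proves (17).

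*Sufficiency.* If $f$ is doubling, fix $m\ge1$ with $f(\omega)\le4^mf(2\omega)$ for all $\omega\ge1$. Iteration gives $f(\omega)\le(2N/\omega)^{2m}f(N)$ for $1\le\omega\le N$. For $\omega\le1$ we have $f(\omega)(\omega/N)^{2m}\le CN^{-2m}\le Cf(N)$. Hence $\Phi\le Cf(N)$.

Lemma 2 and doubling give $t_D\ge\pi f(C_1N)\ge cf(N)$. With $s$ from (17),

$$\|Q_Du\|\le\|s\|+t_D^{-1/2}\|u-s\|_\Gamma\le C\|u\|$$

for all large $N$. Corollary 1 gives consistency. Since $t_D\ge cf(D)$, the rate (5) follows from (2).

*Necessity.* Suppose that $f$ is not doubling. Put $\delta=\min\{1/(r+1),1/(200C_0)\}$ and fix $m\ge1$. We claim that, for some $N\ge m/\delta$, the function $f(\omega)\omega^{2m}$ has a maximizer $a$ on $(0,N]$ with $a\le\delta N$.

If not, take any large $\omega$ and $N=\lceil2\omega/\delta\rceil$. A maximizer then satisfies $a>2\omega$, so $f(2\omega)\ge f(a)>0$ and

$$f(\omega)\omega^{2m}\le f(a)a^{2m}\le f(2\omega)N^{2m}.$$

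This would make $f$ doubling, so the claim holds.

Now decrease $N$ to $\lceil\max(a,m)/\delta\rceil$. The point $a$ remains a maximizer, and

$$\delta N/2\le\max(a,m)\le\delta N,\qquad\Phi=f(a)(a/N)^{2m}.$$

For large $m$, apply Lemma 3 with parameters $\delta/2$ and $\theta_0=1$. Let $u$ be the restriction of $g$ to $[0,1]$, and let $w=u-Q_Du$. Monotonicity and (17) give

$$\int_{-a}^a|\tilde w|^2\le\frac{\|w\|_\Gamma^2}{f(a)}\le(C_0a/N)^{2m}\|u\|^2 .$$

As $\max(1,m/a)\le\delta N/a$, inequality (14) becomes

$$\|u\|^2\le e^{-c_0m}\|Q_D\|\|u\|+(100C_0\delta)^m\|u\| .$$

Since $\|u\|\ge1$ and $100C_0\delta\le1/2$, we obtain $\|Q_D\|\ge e^{c_0m}/2$. The integer $m$ is arbitrarily large and $c_0$ does not depend on it. So $\sup_D\|Q_D\|=\infty$, and Corollary 1 applies. □

**Proof of Theorem 5.** Theorem 3 gives $L_D\ge\exp(cD^\gamma)$ for large $D$. The operator $\Gamma^{1/2}Q_D$ has rank $D$ and is at distance $\Delta_D$ from $\Gamma^{1/2}$, so $\lambda_{D+1}\le\Delta_D^2$. By (15), the right side of (3) is therefore at most $C\exp(-cD^\gamma)$. Summing over $D\ge D_0$ and adjusting the constants proves (a).

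For (b), take $\eta=1/2$ and choose $D_0$ so that the bound in (a) is at most $\varepsilon$. A spline is a polynomial of degree less than $r$ near each endpoint, so (A3) implies $\beta\notin S_D$ for every $D$. For each of the finitely many $D<D_0$ we have, with certainty,

$$\|\widehat P_D-P\|\ge\frac{\|\beta-\Pi_D\beta\|}{\|\beta\|}>0 .$$

Let $\rho$ be the minimum of these ratios and $1/2$. □
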